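# Exploration by Reward Poisoning: How Many Unknown Learners Must Be Hijacked?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an attacker who explores an unknown MDP with $S$ states by poisoning the rewards of $L$ unknown reinforcement learners, each accurate to within $\alpha$. Rakhsha, Zhang, Zhu and Singla (2021) proposed doing this with fair coin flips as rewards. We determine how far their method can be improved, up to logarithms and powers of the horizon. Coin flips leave a worst-case error of order $\min\{1,\alpha(1+S/L)\}$, and no reward scheme fixed in advance does better. Such schemes therefore need $\tilde\Theta(S)$ learners to reach error $\tilde O(\alpha)$. For an attacker who adapts the rewards, $\tilde\Theta(\sqrt S)$ learners are necessary and sufficient. Both lower bounds hold for learners whose sample complexity and regret have the optimal order.

## 1. Introduction

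*Reward poisoning* lets an adversary steer a reinforcement learning (RL) agent by editing its feedback. When many agents work in one environment, as personal assistants do, the adversary can use some of them as scouts and attack the rest with what it learns. The U2 attack of Rakhsha et al. (2021) works this way. It shows its first victims $\mathrm{Bernoulli}(1/2)$ rewards, and their own learning guarantees force them to try every action. Its authors observe that this turns any no-regret algorithm into a task-agnostic explorer, addressing a question of Zhang et al. (2020).

However, their analysis does not settle the price of this conversion. It guarantees about $\mu_{\min}^2/\alpha^2$ visits to each state-action pair per learner, where $\mu_{\min}$ is the smallest probability of visiting a state. Even when $\mu_{\min}=1/S$, it takes about $S^2$ learners to estimate the value of every policy to within $\alpha$. Would a sharper analysis, or better rewards, let a handful of learners suffice?

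We show that they would not, and we find the number required. We make three contributions.

1. We prove that coin flips are minimax optimal among all non-adaptive rewards, for every population size above a logarithmic minimum. They need $\tilde\Theta(S)$ learners, with no assumption on $\mu_{\min}$.
2. We give an adaptive attack that needs $\tilde O(\sqrt S)$ learners. No attack does better, even one that knows the transitions and the learners' code.
3. We obtain the cost of task-agnostic exploration through a black-box learner. With $A$ actions and target error $\epsilon$, it is $\tilde\Theta(S^2A/\epsilon^2)$ episodes without adaptivity and $\tilde\Theta(S^{3/2}A/\epsilon^2)$ with it. An explorer that chooses its own actions needs only $\tilde\Theta(SA/\epsilon^2)$.

## 2. Related Work

**Reward poisoning.** The closest work is Rakhsha et al. (2021). The population model, the coin-flip rewards and the comparison with two perturbed MDPs come from that paper (see its Lemma 5.1 and Remark 5.1). The comparison goes back to Mannor and Tsitsiklis (2004). Later black-box attacks (Rangi et al., 2022; Aguilar Escamilla et al., 2026) concern the cost of enforcing a target policy. We know of no earlier lower bound on the number of learners needed for exploration.

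**Task-agnostic exploration.** Zhang et al. (2020) achieve $\tilde O(SA/\epsilon^2)$ episodes by running one particular optimistic algorithm with zero rewards. Li et al. (2024) and Ridel and Cohen (2026) improve the horizon dependence and lower-order terms, and Chen and Zhang (2026) treat known collections of rewards. Some explorers call a learner as a subroutine, but they rely on more than its accuracy. Jin et al. (2020) use a value-dependent regret bound, and Ridel and Cohen use a regret bound for changing rewards. Both also execute policies directly, which our attacker cannot do.

**Evaluation without learning.** An optimal value can be cheaper to estimate than an optimal policy (Kearns et al., 2002; Kong et al., 2020). Our hard learners exploit this through multilevel Monte Carlo (Giles, 2008) and Levin's multi-scale sampling strategy (see Goldreich, 2017).

**Randomized exploration.** Reward noise that shrinks with the visit count is familiar from randomized value functions (Osband et al., 2016; Russo, 2019). There the agent plans with noise it has drawn itself. Our attack hides the noise, so the victim must collect data to find it.

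## 3. Problem Setup

### 3.1 Preliminaries and Definitions

We use undiscounted episodic MDPs, as is customary in task-agnostic exploration. There are $S\ge2$ states, divided into $H$ layers, and $A\ge2$ actions $0,\dots,A-1$. An episode starts at a state drawn from $d_0$, which may lie in any layer. It advances one layer per step under the kernel $P$ and ends after the action in layer $H$. Rewards are independent, lie in $[0,1]$, and have means $R(s,a)$. The layers and $d_0$ are public.

For a deterministic policy $\pi$, let $\mu^\pi(s)$ be the probability of visiting $s$, and put $\mu^\pi(s,a)=\mu^\pi(s)\mathbf 1[\pi(s)=a]$. Its value is $\rho^\pi=\langle\mu^\pi,R\rangle$, and $\rho^*=\max_\pi\rho^\pi$. The mean episode length $\bar H=\sum_s\mu^\pi(s)\le H$ does not depend on $\pi$. Let $\mu_{\min}=\min_{\pi,s}\mu^\pi(s)$, which may be zero.

Throughout, $\alpha\in(0,1/2]$ and $\iota=4+2\ln(SA/\alpha)$. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $H$ and $\iota$.

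### 3.2 Exploration Problem

**Learners.** A sequence of $L$ learners, sharing neither data nor randomness, play $T$ episodes each. Each ends with a policy $\hat\pi$, which the attacker does not see.

**Definition 3.1.** An *$\alpha$-learner* satisfies $\mathbb E[\rho^*-\rho^{\hat\pi}]\le\alpha$ for all kernels and reward distributions. It is *efficient* if, again for all kernels and reward distributions:

- it uses $T=\tilde\Theta(SA/\alpha^2)$ episodes;
- $\hat\pi$ is $\alpha$-optimal except with probability $\beta<1/(8SA)$;
- its expected regret is $\tilde O(\sqrt{SAT})$, provided $\alpha\le S^{-2}$.

An algorithm that plays one policy per episode and has expected regret $\alpha T$ becomes an $\alpha$-learner by returning a random episode's policy. The $(\alpha,\beta)$ guarantee of Rakhsha et al. gives an $(\alpha+H\beta)$-learner.

**Attacker.** The attacker logs the states and actions and chooses the rewards shown. A *non-adaptive* attacker draws a table $r'(l,s,a,i)$ in advance, from any joint law that does not depend on $P$. It shows that entry on learner $l$'s $i$-th visit to $(s,a)$. An *adaptive* attacker may use the whole history.

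Let $N(s,a)$ be the total visit count. We measure the log in two ways. The first is
$$\mathrm{Width}=\max_\pi\sum_{s,a}\frac{\mu^\pi(s,a)}{\sqrt{1+N(s,a)}},$$
an occupancy-weighted form of the confidence radii of U2.

The second is the task-agnostic error of Zhang et al. (2020). After exploration, each logged step is labelled with an independent reward sample from a task $R$, and a planner returns a policy $\pi$. We set
$$\mathrm{Error}=\sup_R\mathbb E[\rho^*-\rho^\pi].$$
Our lower bounds on Error hold for every planner, even one that is given $P$.

## 4. Overview and Main Results

### 4.1 Non-adaptive Attacks

**Theorem 4.1.**

(a) In every MDP, showing coin flips to any $L\ge\iota$ $\alpha$-learners gives
$$\mathbb E\,\mathrm{Width}\le C\alpha\Big(1+\frac{S\iota}{L}\Big).$$

(b) Fix $S,A,L,\alpha$ and a non-adaptive attacker. There are an MDP with at most $S$ states and $H\le\log_2S$, and an efficient $\alpha$-learner, such that $L$ copies of this learner give
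$$\mathbb E\,\mathrm{Width},\ \mathrm{Error}\ \ge\ c\min\Big\{1,\ \alpha\Big(1+\frac{S}{L\iota}\Big)\Big\}.$$

Part (b) covers rewards that are random, time-varying and correlated across learners. None of these features improves on coin flips.

### 4.2 Adaptive Attacks

The following attack needs no knowledge of $\alpha$, $P$ or the learners' algorithms.

> **Algorithm 1 (Hidden Marks).** Show coin flips to the first $\lceil L/2\rceil$ learners. Before each later learner, use the current counts $N$ as follows.
>
> 1. Let $j(s)$ be the largest integer $j$ with $4^j\le1+\min_aN(s,a)$. Put $u(s)=2^{-j(s)}$.
> 2. Let $X(s)=\{a:1+N(s,a)<4^{j(s)+1}\}$ be the *open* actions at $s$.
> 3. Independently for each open pair, set the *mark* $\sigma(s,a)$ to $+1$ or $-1$, each with probability $1/(2|X(s)|)$. All remaining marks are $0$.
> 4. Show this learner $\mathrm{Bernoulli}\big(\tfrac12+\tfrac14\sigma(s,a)u(s)\big)$ rewards.

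**Theorem 4.2.**

(a) In every MDP, Algorithm 1 with any $L\ge2\iota$ $\alpha$-learners gives
$$\mathbb E\,\mathrm{Width}\le CH\alpha\Big(1+\frac{H^2S\iota^3}{L^2}\Big).$$

(b) Fix $S,A,L,\alpha$. There are an MDP with at most $S$ states and $H\le\log_2S$, and an efficient $\alpha$-learner, such that every attacker of $L$ copies of this learner has
$$\mathbb E\,\mathrm{Width},\ \mathrm{Error}\ \ge\ c\min\Big\{1,\ \alpha\Big(1+\frac{\sqrt S}{L\iota^3}\Big)\Big\}.$$
This holds even if the attacker knows $P$ and the learner's code.

Consider a reduction that chooses $\alpha$ and $L$ and pays $SA/\alpha^2$ episodes per learner.

**Corollary 4.3.** Let $\alpha,\epsilon\le c$. Over MDPs with horizon at most $H$, where $H\ge\log_2S$, the worst-case requirements are:

| Rewards | Learners for Error $\tilde O(\alpha)$, as $\alpha$ ranges over small values | Episodes for Error $\epsilon$ |
|---|---|---|
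| Coin flips, or the best non-adaptive scheme | $\tilde\Theta(S)$ | $\tilde\Theta(S^2A/\epsilon^2)$ |
| The best adaptive scheme | $\tilde\Theta(\sqrt S)$ | $\tilde\Theta(S^{3/2}A/\epsilon^2)$ |

The exploration analysis of U2 assumes $\alpha<\mu_{\min}/(2\sqrt2)$ and $\beta<1/(8SA)$. The thresholds for coin flips and for adaptive attacks persist under these hypotheses.

**Theorem 4.4.** Let $\alpha\le c(SA)^{-3}$. Each of the following holds for some MDP with at most $S$ states and some $\alpha$-learner that satisfy both hypotheses.

(a) If $L\le S$, coin flips give $\mathbb E\,\mathrm{Width}\ge c\alpha S/(L\iota^3)$.

(b) If $L\le\sqrt S/\iota^3$, every attacker has $\mathbb E\,\mathrm{Width}\ge c\alpha\sqrt S/(L\iota^3)$.

## 5. Technical Details

This section states the building blocks and explains them. Full proofs are in the Appendix.

### 5.1 Lower Bounds

A *tree MDP* has a complete binary tree in layers $1,\dots,H-1$. Action $0$ takes the left edge, and every other action takes the right edge. The $K=2^{H-1}$ edges leaving the tree are *exits*. The last layer consists of disjoint blocks $B_1,\dots,B_K$ and one further state $z$. Exit $k$ leads to a uniform state of $B_k$. Call this kernel $P_0$. The initial law is
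$$d_0=(1-p)\,\delta_z+p\,\nu,$$
where $p\le1/2$, $\nu(z)=0$ and $\nu(\text{root})\ge1/2$.

A block is *$n$-starved* if at least half of its states have $N(s,1)\le n$.

**Lemma 5.1.** If a fixed block is $n$-starved with probability at least $q$, then $\mathbb E\,\mathrm{Width}$ and Error are at least $pq/(64\sqrt{1+n})$.

We describe the hard learners as *query algorithms*. Such an algorithm knows $P_0$. In at most two rounds, it requests $\tilde O(1/\tau^2)$ reward samples or fewer from each pair, and then returns a policy. Put $\delta=\alpha/(100SA)$. The algorithm is *$\tau$-correct* if, for all reward distributions, its policy is $\tau$-optimal for $(P_0,\nu)$ with probability at least $1-\delta$.

**Lemma 5.2.** Let $\tau=\alpha/(8p)\le1$. Every $\tau$-correct query algorithm yields an $\alpha$-learner with $T=\tilde\Theta(SA/\alpha^2)$, $\beta<1/(8SA)$, and expected regret $\tilde O(SA/\alpha+SA/\tau^2)$, on every kernel.

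On $P_0$, whatever rewards are shown, the following holds with probability at least $1-3\delta$. The learner answers each request with the earliest unused rewards shown at that pair, and then follows the returned policy outside $z$. Before that final stage, it plays action $1$ in a block only to serve a request.

For Theorem 4.1(b), we hide one large block among many single-state blocks. The learner spot-checks a few states of the large block. It looks further only if one of them beats every single-state exit. A table written without knowledge of the wiring makes each spot check win with probability at most $1/K$.

For Theorem 4.2(b), we use about $4L$ equal blocks. The learner estimates each block's value from a subsample and learns a policy only in the best block. The attacker can choose the winner, but it gets only one block per learner.

### 5.2 Upper Bounds

Coin flips force accurate coverage of all small sets of states at once.

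**Lemma 5.3.** Show coin flips to $L_0\ge\iota$ $\alpha$-learners. Put $b=\lfloor L_0/\iota\rfloor$ and
$$\Gamma=\max_\pi\max_{|Y|\le b}\ \sum_{s\in Y}\frac{\mu^\pi(s)}{\sqrt{1+N(s,\pi(s))}}.$$
Then $\mathbb E\,\Gamma\le1000\alpha$.

After this phase, a policy with large uncertainty must spread it over many states. A learner can then earn the value of the hidden marks only by finding many of them.

Consider one later learner in Algorithm 1. Let $N'$ be its own counts, and define
$$U=\max_\pi\sum_s\mu^\pi(s)u(s),\qquad G=\sum_{s:\,u(s)>\alpha/H}\frac1{|X(s)|}\sum_{a\in X(s)}\min\{1,u(s)^2N'(s,a)\}.$$
Here $U$ bounds the current Width, and $G$ measures this learner's progress. Take $b$ and $\Gamma$ from the coin-flip phase.

**Lemma 5.4.** Conditionally on the earlier runs, $U\le CH\big(\alpha+\Gamma+H^2\Gamma\,\mathbb E[G]/b\big)$.

**Lemma 5.5.** The sum of $G$ over all later learners is at most $CS\iota^2$.

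The last lemma converts coverage into planning.

**Lemma 5.6.** Run $H$ independent explorations, each with $\mathbb E\,\mathrm{Width}\le w$. Then a planner that does not know $P$ achieves $\mathrm{Error}\le CH^2\sqrt\iota\,(w+\alpha)$.

## 6. Conclusions and Discussion

The exploration rewards of U2 are optimal among rewards fixed in advance. Adaptivity reduces the number of learners from $\tilde\Theta(S)$ to $\tilde\Theta(\sqrt S)$, and no further. So every learner can be made to explore, but no conversion that works for all learners preserves their sample complexity.

Our lower bounds concern exploration, not the total cost of enforcing one target policy. They use constructed learners, and particular algorithms may be easier to hijack. Two questions remain open. For $L\ll\sqrt S$, the best adaptive error lies between the orders $\alpha\sqrt S/L$ and $\alpha S/L^2$. Also, Theorem 4.1(b) uses states rarer than $\alpha$. When $\mu_{\min}>2\sqrt2\,\alpha$, we prove the linear lower bound only for coin flips.

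# Appendix

Appendix A proves the lemmas on tree MDPs. Appendix B proves the lower bounds. Appendix C proves the upper bounds and the corollary.

We write $\ell=\lceil C_0\iota\rceil$ for a large constant $C_0$. Each union bound involving $\ell$ is over polynomially many (in $SA/\alpha$) events of probability at most $2e^{-\ell}$. We choose $C_0$ so that each such union has probability at most $\delta/4$.

## A. Proofs for Tree MDPs

**Proof of Lemma 5.1.** Let the block be $B_k$. The policy that takes exit $k$ and then action $1$ shows that $\mathbb E\,\mathrm{Width}\ge pq/(4\sqrt{1+n})$.

For Error, put $v=1/(4\sqrt{1+n})$ and draw independent uniform signs $\xi_s$. Use Bernoulli task rewards with $R(s,0)=1/2$ and $R(s,1)=1/2+\xi_sv$ for $s\in B_k$, and $R=0$ elsewhere. From the root, a policy loses at least $v$ times the fraction of $B_k$ on which its action is not optimal. This remains true if it takes another exit, since it then loses at least $1/2$.

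Condition on the unlabelled log, which is independent of the signs. If $N(s,1)\le n$, the two possible laws of the labels at $(s,1)$ have total variation distance at most $\sqrt{1-(1-4v^2)^n}\le1/2$ when $n\ge1$, and zero when $n<1$. The planner therefore errs at $s$ with probability at least $1/4$. Its average loss is at least $\frac p2\cdot q\cdot\frac12\cdot\frac14\cdot v$. ∎

**Proof of Lemma 5.2.** We use three standard facts.

- The empirical law of $C(m+\iota)/\zeta^2$ samples on $m$ outcomes is within $\zeta/2$ of the true law in total variation, except with probability $\delta/(SA)$ (Weissman et al., 2003).
- With probability $1-\delta/2$, successive elimination on $A$ arms has regret $\tilde O(\sqrt{At})$ after $t\le T$ pulls, and every surviving arm is $\tilde O(\sqrt{A/t})$-optimal (Even-Dar et al., 2006).
- Some RL algorithm has expected regret $\tilde O(\sqrt{SAt})$ over $t$ episodes in every MDP (Zhang et al., 2024).

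The third fact gives a *fallback*. Run that algorithm, sample $C\iota$ of its policies uniformly, evaluate each on $\tilde O(1/\alpha^2)$ episodes, and keep the best. In $\tilde O(SA/\alpha^2)$ episodes, this returns an $\alpha/2$-optimal policy with probability $1-\delta$. Its expected regret is $\tilde O(SA/\alpha)$.

*Construction.* The learner clips rewards to $[0,1]$ and stores them in order for each pair. In episodes that start at $z$, it runs successive elimination. The other episodes pass through three stages. Stages 1 and 2 use only episodes that start at the root, and play action $0$ whenever nothing else is specified.

1. Put $\zeta=\tau/H^2$. For each tree pair $x$, follow the $P_0$-path to $x$ and play it $\lceil C(|\mathrm{supp}\,P_0(x)|+\iota)/\zeta^2\rceil$ times. Abort if the path is ever left, or if the empirical next-state law is farther than $\zeta/2$ from $P_0(x)$.
2. Let $n=\tilde O(1/\tau^2)$ bound the requests per pair. In each query round, spend $n$ episodes on each tree pair and $\lceil C|B_k|(An+\iota)\rceil$ episodes on each exit $k$. At a block state, play an action with an outstanding request if there is one. Abort if some request remains unserved.
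3. Follow the returned policy.

Stages 1 and 2 need $n_1=\tilde O(SA/\tau^2)$ root episodes. Abort if these have not arrived within $C(n_1+\iota)/p=\tilde O(SA/\alpha^2)$ episodes. After an abort, run the fallback from scratch and follow and return its policy. Otherwise, return the query algorithm's policy with a surviving action at $z$. A suitable $T=\tilde\Theta(SA/\alpha^2)$ accommodates all of this.

*Accuracy.* Merging the states outside $\mathrm{supp}\,P_0(x)$ into one outcome preserves the distance to $P_0(x)$. So a kernel with a row farther than $\zeta$ from $P_0$ passes Stage 1 with probability at most $\delta$. If all rows are within $\zeta$, a coupling shows that each policy's value changes by at most $H^2\zeta=\tau$.

In a genuine MDP, the stored rewards are prefixes of independent i.i.d. sequences. The query algorithm errs on these sequences with probability at most $\delta$. The fallback errs with probability at most $\delta$. The action at $z$ is $\alpha/8$-optimal except with probability $\delta$.

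Outside these four events, the loss is at most $\alpha/8+3p\tau=\alpha/2$. Hence $\beta\le4\delta$, and the expected loss is at most $\alpha/2+4\delta H\le\alpha$.

*Regret.* Stages 1 and 2 contain at most $2n_1$ episodes in expectation that do not start at $z$, and each costs at most $H$. Stage 3 costs at most $(3p\tau+2\delta H)T\le\alpha T$. The state $z$ and the fallback cost $\tilde O(SA/\alpha)$.

*Behavior on $P_0$.* The schedule of exits does not depend on the rewards. By the first fact and Chernoff bounds, each of the following has probability at least $1-\delta$: Stage 1 passes; every block state is reached $An$ times in each round; the root episodes arrive in time. When all three hold, there is no abort. ∎

If $\tau\ge1/(8S)$ and $\alpha\le S^{-2}$, the regret bound is $\tilde O(SA/\alpha)=\tilde O(\sqrt{SAT})$. So the learner is efficient whenever $\tau\ge1/(8S)$.

## B. Proofs of the Lower Bounds

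**The term $c\alpha$.** Take $H=1$ and two states $y,z$ with $d_0(y)=\alpha/4$. A learner that plays action $0$ at $y$ and runs successive elimination at $z$ is an efficient $\alpha$-learner. It never tries $(y,1)$, so $\mathrm{Width}\ge\alpha/4$. The two tasks with $R(y,0)=1/2$, $R(y,1)\in\{0,1\}$ and zero rewards elsewhere give $\mathrm{Error}\ge\alpha/16$.

It therefore suffices to treat $L\le cS/\iota$ in Theorem 4.1(b) and $L\le\sqrt S/\iota^3$ in Theorem 4.2(b). In both cases $3L\delta\le0.01$. So the event of Lemma 5.2 holds for all $L$ learners with probability at least $0.99$.

**Proof of Theorem 4.1(b).** Let $K$ be the largest power of two with $3K\le S$. Choose an exit $k^*$ uniformly. From a fixed set of $2K-1$ last-layer states, assign distinct uniformly random states $y_k$ to the exits $k\ne k^*$, and put $B_k=\{y_k\}$. The other $K$ states form $B_{k^*}$. Let $\nu$ be the point mass at the root, and set
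$$m=\Big\lfloor\frac K{4L}\Big\rfloor,\qquad p=\min\Big\{\frac12,\frac{\alpha m}{24\ell}\Big\},\qquad\tau=\frac\alpha{8p},\qquad\eta=\frac\tau3.$$
Since $L\le cS/\iota$, we have $m\ge K/(8L)\ge3\ell$. Hence $1/S\le3\ell/m\le\tau\le1$. The layers and $d_0$ do not depend on the wiring, so the attacker's table is independent of it.

*The query algorithm.* Let $\hat R(x)$ be the mean of the first $\lceil\ell H^2/\eta^2\rceil$ entries in the reward sequence of $x$, whether or not they are requested. For an exit $k$ and any block state $s$, let $f(k,s)$ be the largest $\hat R$-reward of a path from the root through exit $k$, plus $\max_a\hat R(s,a)$.

Draw $m$ states independently and uniformly from $B_{k^*}$. Request $\hat R$ in the tree, at all $y_k$, and at the drawn states. Raise an *alarm* if a drawn state $s$ satisfies
$$f(k^*,s)>F:=\max_{k\ne k^*}f(k,y_k).\tag{1}$$
After an alarm, request the rest of $\hat R$ and return a policy that is optimal for it. Otherwise, return a policy that attains $F$.

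*Correctness.* With probability $1-\delta/4$, we have $|\hat R-R|\le\eta/H$ everywhere. Every policy's estimated value is then within $\eta$ of its true value.

If more than an $\eta$ fraction of $B_{k^*}$ satisfies (1), the alarm is missed with probability at most $e^{-\eta m}\le e^{-\ell}$. Otherwise, some state of the block violates (1), and $f(k^*,\cdot)$ varies by at most $1$. The estimated value of exit $k^*$ is then at most $F+\eta$. Thus the algorithm is $3\eta$-correct, and Lemma 5.2 gives an efficient $\alpha$-learner.

*Alarms are rare.* Fix one learner and one of its draws $s$. Condition on the table, which determines the function $f$ for that learner. Put $y_{k^*}=s$. For every value of $k^*$, the vector $(y_1,\dots,y_K)$ is a uniformly random sequence of distinct states. It is therefore independent of $k^*$.

Given this vector, at most one index $k$ is the strict maximizer of $f(k,y_k)$. So (1) has probability at most $1/K$. The probability of any alarm among the $L$ learners is at most $Lm/K\le1/4$.

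Without alarms or aborts, action $1$ is played at no more than $Lm\le K/4$ states of $B_{k^*}$. Hence, for some fixed wiring, this block is $0$-starved with probability at least $1/2$. Lemma 5.1 gives a lower bound of order $p\ge c\min\{1,\alpha S/(L\iota)\}$. ∎

**Proof of Theorems 4.2(b) and 4.4(b).** Let $K$ be the power of two in $[4L,8L)$. Give every block $W=\lfloor S/K\rfloor-1\ge S/(16L)$ states. Let $\nu$ put mass $1-\lambda$ on the root and spread mass $\lambda$ uniformly over all states other than $z$. We use two settings.

- For Theorem 4.2(b), take $\lambda=0$ and $p=\min\{1/2,\alpha\sqrt S\}$. Then $\tau=\alpha/(8p)\ge1/(8\sqrt S)$.
- For Theorem 4.4(b), take $\lambda=6\alpha S$ and $p=1/2$. Then $\tau=\alpha/4$ and $\mu_{\min}\ge3\alpha>2\sqrt2\,\alpha$.

Put $\eta=\tau/8$ and $J=\lceil\log_2(8/\eta)\rceil=O(\iota)$.

*Estimating a block.* Let $v_k$ be the average of $\max_aR(s,a)$ over $B_k$. A level-$j$ evaluation $E_j(s)$ takes $\ell4^j$ fresh samples of each action at $s$ and returns the largest mean. Put $E_0=0$. The error of $E_j$ exceeds $2^{-j}$ with probability at most $2Ae^{-2\ell}$.

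For each $j=1,\dots,J$, draw $m_j=\ell J^24^{J-j}$ independent uniform states of $B_k$. At each, compute $E_j-E_{j-1}$ and clip it to $[-3\cdot2^{-j},3\cdot2^{-j}]$. Average within each level, and let $\hat v_k$ be the sum of the $J$ averages.

The unclipped expectations telescope to within $2^{-J}+2Ae^{-2\ell}$ of $v_k$. Clipping changes each by at most $4Ae^{-2\ell}$. By Hoeffding's inequality, each average is within $6\cdot2^{-J}/J$ of its expectation, except with probability $2e^{-2\ell}$. Thus, with probability $1-\delta/4$,
$$|\hat v_k-v_k|\le8\cdot2^{-J}\le\eta\quad\text{for all }k.$$
The number of requests for action $1$ in each block is at most
$$\sum_jm_j\cdot2\ell4^j=2\ell^2J^34^J=O(\iota^5/\tau^2),$$
whatever the size of the block.

*The query algorithm.* In the first round, compute every $\hat v_k$. Also request $\lceil\ell H^2/\eta^2\rceil$ samples of each tree pair and $n_0=\lceil\ell\lambda^2/\eta^2\rceil$ samples of each block pair. Solve the tree using the estimated rewards and terminal values $\hat v_k$. Call the block reached from the root *chosen*.

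In the second round, request $\lceil\ell/\eta^2\rceil$ samples of each pair in the chosen block, and act greedily there. In the other blocks, act greedily on the $n_0$ samples, or arbitrarily if $\lambda=0$.

With probability $1-\delta$, the choice of path loses at most $4\eta$ from every tree node. The last action loses at most $2\eta$ in the chosen block. In other blocks, which are reached with probability at most $\lambda$, it loses at most $2\eta/\lambda$. The algorithm is therefore $8\eta$-correct, and Lemma 5.2 applies.

*Counting visits.* Suppose no learner aborts. At most $K/4$ blocks are ever chosen. In the other blocks, action $1$ is played only for first-round requests, or in episodes that start at neither the root nor $z$. The total number of such requests and episodes has expectation at most
$$LK\big(C\iota^5/\tau^2+Wn_0\big)+Lp\lambda T.$$
In the first setting, $n_0=\lambda=0$. In the second, $Wn_0=O(\iota S^3)$ and $p\lambda T=\tilde O(S^2A/\alpha)$, and both are at most $1/\tau^2$ because $\alpha\le c(SA)^{-3}$. In either case the expectation is at most $LKQ$, where $Q=O(\iota^5/\tau^2)$.

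By Markov's inequality, the total is at most $4LKQ$ with probability at least $3/4$. Put $n=32LQ/W$. A block that is not $n$-starved contains more than $16LQ$ plays of action $1$. So at most $K/4$ of the blocks that are never chosen fail to be $n$-starved.

With probability at least $1/2$, therefore, half of all blocks are $n$-starved. Some fixed block is then $n$-starved with probability at least $1/4$. Lemma 5.1 gives a lower bound of order
$$\frac{p}{\sqrt{1+n}}\ge c\min\Big\{p,\ p\tau\sqrt{\frac W{L\iota^5}}\Big\}\ge c\min\Big\{1,\frac{\alpha\sqrt S}{L\iota^3}\Big\}.\qquad∎$$

**Proof of Theorem 4.4(a).** Take $H=1$ and $d_0$ uniform, so $\mu_{\min}=1/S$. Put $\eta=\alpha/4$, $J=\lceil\log_2(1/\eta)\rceil$ and $\Delta(s)=\max_aR(s,a)-R(s,0)$.

For each $j=1,\dots,J$, the learner draws $m_j=\lceil\ell J2^{1-j}/\eta\rceil$ uniform states and samples each of their actions $\ell4^{j+2}$ times. On all other visits it plays action $0$. It raises an alarm if a level-$j$ estimate of $\Delta$ exceeds $2^{-j-1}$. After an alarm, it samples every pair $\lceil\ell/\eta^2\rceil$ times and returns the greedy policy. Otherwise, it returns action $0$ everywhere.

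Except with probability $\delta$, all requests are served in $\tilde O(SA/\alpha^2)$ episodes, each level-$j$ mean is accurate to $2^{-j-2}$, and the means taken after an alarm are accurate to $\eta$.

Suppose the average of $\Delta$ exceeds $2\eta$. Then, for some $j$, at least a fraction $\eta2^{j-1}/J$ of the states have $\Delta\in(2^{-j},2^{1-j}]$. Level $j$ draws one of them, and so raises an alarm, except with probability $e^{-\ell}$. The output is thus $\alpha/2$-optimal with probability $1-2\delta$, as required.

Under coin flips, no learner raises an alarm with probability at least $1-L\delta\ge1/2$. Note that $m_j=O(\iota^22^{-j}/\alpha)$, and put $v=c\alpha S/(L\iota^2)\le1$. Over all learners, the levels with $2^{-j}\le v$ touch at most $S/4$ states. The other levels play action $1$ at most $O(L\iota^3/(\alpha v))=O(\iota S/v^2)$ times. So half of the states have $N(s,1)=O(\iota/v^2)$, and $\mathrm{Width}\ge cv/\sqrt\iota$. ∎

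## C. Proofs of the Upper Bounds

In this appendix, $J=\lceil\log_2(H/\alpha)\rceil$.

**Proof of Lemma 5.3.** Fix $D>0$. Call a function $\theta$ from pairs to $[0,1/4]$ a *witness* if, for some policy $\pi$, it vanishes off the pairs $(s,\pi(s))$ and $\langle\mu^\pi,\theta\rangle\ge D$.

Fix a witness and one learner, with counts $N'$. Let $\mathbb P_\pm$ be the laws of its run and output under Bernoulli rewards with means $\frac12\pm\theta$. Let $\Lambda_\pm$ be their likelihood ratios against coin flips, and put $F=\langle\mu^{\hat\pi},\theta\rangle$.

Under $\mathbb P_+$, the learner loses at least $D-F$. Under $\mathbb P_-$, it loses exactly $F$, because some policy avoids the support of $\theta$. Markov's inequality gives
$$\mathbb P_+(F\le D/2)\le2\alpha/D,\qquad\mathbb P_-(F>D/2)\le2\alpha/D.$$
Cauchy–Schwarz on these two events yields $\mathbb E\sqrt{\Lambda_+\Lambda_-}\le\sqrt{8\alpha/D}$ under coin flips. Also,
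$$\sqrt{\Lambda_+\Lambda_-}=\prod_x\big(1-4\theta(x)^2\big)^{N'(x)/2}\ge\exp\Big(-3\sum_xN'(x)\theta(x)^2\Big).$$
The $L_0$ runs are independent, so
$$\mathbb P\Big(\sum_xN(x)\theta(x)^2\le\frac b{16}\Big)\le e^{3b/16}\Big(\frac{8\alpha}D\Big)^{L_0/2}.\tag{2}$$

Suppose $\Gamma>\alpha+8D$, attained at $\pi$ and $Y$. Write $w(s)=(1+N(s,\pi(s)))^{-1/2}$. Discard the states with $w(s)<\alpha/H$, which contribute at most $\alpha$. On the rest of $Y$, round $w(s)$ down to a power of two and divide by $4$ to define $\theta(s,\pi(s))$. Set $\theta=0$ elsewhere. This is a witness, and the event in (2) holds for it.

This witness has at most $b$ nonzero entries, all in $\{2^{-j}/4:0\le j\le J\}$. There are at most $(1+SA(J+1))^b\le e^{b(\iota-1)}$ such functions. Since $b\iota\le L_0$, a union bound gives
$$\mathbb P(\Gamma>\alpha+8D)\le(8e^2\alpha/D)^{L_0/2}.$$
As $L_0\ge4$, this probability is at most $\min\{1,(60\alpha/D)^2\}$. Integrating over $D$ gives $\mathbb E\,\Gamma\le961\alpha$. ∎

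**Proof of Theorem 4.1(a).** Split the states into at most $1+S/b$ sets of size at most $b$. Then $\mathrm{Width}\le\Gamma(1+S/b)$, and $b\ge L/(2\iota)$. ∎

**Proof of Lemma 5.4.** All expectations are conditional on the earlier runs. In the MDP shown to the learner,
$$\rho^\pi=\frac{\bar H}2+\frac14\sum_{s,a}\mu^\pi(s,a)u(s)\sigma(s,a).$$

*Step 1: the marks are valuable.* A state has a positive mark with probability at least $1-e^{-1/2}$. All of its $A$ marks are negative with probability at most $1/16$. Hence $\mathbb E\max_a\sigma(s,a)\ge1/4$.

Take a policy that attains $U$ and a layer that contributes at least $U/H$. Change the policy in that layer to play the largest mark. The occupancy of every other layer is independent of that layer's own marks, which have mean zero. Therefore
$$\mathbb E\rho^*\ge\frac{\bar H}2+\frac U{16H}.\tag{3}$$

*Step 2: finding a mark takes samples.* Fix an open pair $x=(s,a)$. Write $u=u(s)$, $q=1/|X(s)|$ and $\eta=1/(8H)$. Let $\kappa=\operatorname{artanh}(u/2)\in[u/2,\,0.55u]$. Let $Z_t=\sum_{i\le t}(2r_i-1)$, where $r_1,r_2,\dots$ is the reward sequence of $x$.

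The marks are independent, and the likelihood of the learner's view factors over pairs. So, after $t$ visits to $x$, the posterior of $\sigma(x)$ is its prior reweighted by $(1-u^2/4)^{t/2}e^{\pm\kappa Z_t}$ at $\pm1$, and by $1$ at $0$. Consequently,
$$\big|\mathbb E[\sigma(x)\mid\text{view}]\big|\le\kappa|Z_t|,\qquad\mathbb P(\sigma(x)\ne0\mid\text{view})\le q\cosh(\kappa Z_t).\tag{4}$$

Let $t^*$ be the first $t$ with $\kappa|Z_t|\ge\eta$ or $\kappa^2t\ge1$. Call $x$ *probed* if $N'(x)\ge t^*$. At the moment it becomes probed, $\kappa|Z_{t^*}|\le\eta+\kappa\le1$. Applying (4) at that moment gives
$$\mathbb P(x\text{ probed},\ \sigma(x)\ne0)\le2q\,\mathbb P(x\text{ probed}).\tag{5}$$

Put $n=\min\{N'(x),t^*\}\le2/\kappa^2$. Condition on the marks and on all randomness other than the reward sequence of $x$. Then $n$ is a stopping time, and $Z_t-\sigma(x)ut/2$ is a martingale whose increments have variance at most $1$. Thus
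$$\mathbb EZ_n^2\le2\,\mathbb En+2\,\mathbb E(un/2)^2\le6\,\mathbb En.$$
A probed pair has $\kappa^2Z_n^2\ge\eta^2$ or $\kappa^2n\ge1$. Also, $\kappa^2n\le2\min\{1,u^2N'(x)\}$. Markov's inequality gives
$$\mathbb P(x\text{ probed})\le14\eta^{-2}\,\mathbb E\min\{1,u^2N'(x)\}.\tag{6}$$
Let $\mathcal Y$ be the set of probed pairs that have a nonzero mark and $u(s)>\alpha/H$. By (5) and (6), $\mathbb E|\mathcal Y|\le CH^2\,\mathbb EG$.

*Step 3: the learner's value.* We bound $\mathbb E\sum_{s,a}\mu^{\hat\pi}(s,a)u(s)\sigma(s,a)$ in three parts.

- States with $u(s)\le\alpha/H$ contribute at most $\alpha$.
- The remaining unprobed open pairs contribute at most $\eta U$. This follows from (4) by conditioning on the learner's final view, which includes $\hat\pi$.
- Every other nonzero term belongs to $\mathcal Y$. An open pair has $u(s)\le2/\sqrt{1+N(s,a)}$, and the counts have only grown since $\Gamma$ was defined. Splitting into sets of size $b$ bounds this part by $2\Gamma(1+\mathbb E|\mathcal Y|/b)$.

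For each value of the marks, the learner faces a stationary MDP, so $\mathbb E\rho^{\hat\pi}\ge\mathbb E\rho^*-\alpha$. With (3), this gives
$$\frac U{4H}-4\alpha\le\alpha+\frac U{8H}+2\Gamma\Big(1+\frac{CH^2\,\mathbb EG}b\Big).$$
Rearranging proves the lemma. ∎

**Proof of Lemma 5.5.** Fix $s$ and $j$, and consider the runs that start with $j(s)=j$. Over these runs, $X(s)$ only shrinks.

In these runs, an action receives fewer than $3\cdot4^j$ visits before the last run in which it is open. So its terms $\min\{1,4^{-j}N'\}$ sum to at most $4$. Order the actions by their last open run, latest first. Whenever the $i$-th action is open, $|X(s)|\ge i$.

The contribution of $(s,j)$ is therefore at most $4\sum_{i\le A}1/i$. At most $J$ levels have $2^{-j}>\alpha/H$. The total is at most $4SJ(1+\ln A)$. ∎

**Proof of Theorem 4.2(a).** Before each of the $L'=\lfloor L/2\rfloor$ later runs, $U$ is at least the final Width. Sum Lemma 5.4 over these runs and take expectations. Since $\Gamma$ is determined before they start, Lemma 5.5 gives
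$$L'\,\mathbb E\,\mathrm{Width}\le CH\Big(L'(\alpha+\mathbb E\Gamma)+\frac{H^2S\iota^2\,\mathbb E\Gamma}b\Big).$$
Now use $\mathbb E\Gamma\le1000\alpha$, $L'\ge L/3$ and $b\ge L/(4\iota)$. ∎

**Proof of Lemma 5.6.** Work backwards through the layers, using the $h$-th log for layer $h$. Let $\hat Q(x)$ be the average of $r+\hat V(s')$ over the logged visits to $x$, or $0$ if there are none. Put $\hat V(s)=\max_a\hat Q(s,a)$, with $\hat V=0$ after the last layer. Return the greedy policy.

Let $e=\hat Q-R-P\hat V$. The values $\hat V$ on layer $h+1$ are independent of the $h$-th log. Given these values, the samples at a pair in layer $h$ form a prefix of an i.i.d. sequence in $[0,H]$. Apply Hoeffding's inequality to each pair and each prefix length $n$, with failure probability $\alpha/(2HSAn^2)$. With probability at least $1-\alpha/H$, every pair $x$ with $n$ samples satisfies
$$|e(x)|\le CH\sqrt\iota\,\big((1+n)^{-1/2}+\alpha/H\big).$$
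The second term covers $n\ge H^2/\alpha^2$.

Telescoping gives $\mathbb E_{d_0}\hat V\ge\rho^\pi+\langle\mu^\pi,e\rangle$ for every $\pi$, with equality for the greedy policy. Its loss is therefore at most
$$2\max_\pi\langle\mu^\pi,|e|\rangle\le CH\sqrt\iota\,\Big(\alpha+\sum_h\mathrm{Width}_h\Big),$$
where $\mathrm{Width}_h$ refers to the $h$-th log. The failure event adds at most $\alpha$ to the expected loss. ∎

**Proof of Corollary 4.3.** The upper bounds follow from part (a) of Theorems 4.1 and 4.2 and from Lemma 5.6. For the episode counts, take $\alpha=\tilde\Theta(\epsilon)$. The lower bounds on the number of learners follow from part (b), whenever the target error is below the constant $c$ there.

For the lower bounds on episodes, we may assume $\alpha\ge\epsilon/S$, since otherwise one learner already costs $S^3A/\epsilon^2$. Then $\iota=O(\log(SA/\epsilon))$. Part (b) requires $\epsilon\ge c\alpha(1+B/L)$, where $B=S/\iota$ without adaptivity and $B=\sqrt S/\iota^3$ with it. Hence
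$$\frac{LSA}{\alpha^2}\ge\frac{c^2SA}{\epsilon^2}\,L\Big(1+\frac BL\Big)^2\ge\frac{4c^2SAB}{\epsilon^2}.\qquad∎$$
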